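\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{prop}{Proposition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A short proof of exact recursive prediction for multi-fidelity Gaussian processes on in-trees, with nested and noise-free data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expensive simulator can often be emulated with the help of cheaper ones. The Graphical Multi-fidelity Gaussian Process (GMGP) of Ji, Mak, Soeder, Paquet and Bass links such simulators by a rooted directed acyclic graph (DAG), with an independent Gaussian process at each node. Their main theorem concerns fixed parameters, nested designs and noise-free outputs. It states that, if the DAG is an in-tree, then a node-by-node recursion returns the exact posterior mean and variance at the root. The original proof inverts the joint covariance matrix block by block. We give a short proof of the full theorem which never computes this matrix: the error of the recursive predictor is a weighted sum of kriging errors, and these are independent of each other and of the data. Under the same conditions on parameters and data, the argument also shows that the recursive mean is exact on every rooted DAG, and gives the exact variance as a sum over paths.
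\end{abstract}

\section{Introduction}
\label{sec:intro}

Many scientific simulators are too costly to run more than a few dozen times, but have simplified versions which can be run often. \textit{Multi-fidelity emulation} pools the outputs of all versions to predict the most accurate one. The standard model, due to \citet{KO2000}, arranges the simulators in a chain, and writes each as a multiple of its predecessor plus an independent Gaussian process (GP). \citet{LG2014} showed that, for fixed parameters and nested, noise-free data, its predictive mean and variance can be computed one level at a time.

Motivated by heavy-ion collisions, where simulators have no natural ranking, \citet{Ji2021} replaced the chain by a directed acyclic graph (DAG). They proposed the Graphical Multi-fidelity Gaussian Process (GMGP) and a recursive version, the r-GMGP. Their main theorem (Proposition 2 in that paper) says that, under the same conditions, the two have equal predictive means and variances when the DAG is an in-tree. One large matrix inversion can then be replaced by a small one at each node.

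The proof of this theorem is, however, a long calculation. Following \citet{LG2014}, it reorders the designs, partitions the covariance matrix of all observations, computes each block of its inverse, and multiplies out the predictive equations. This is done for a three-node tree and then adapted to the joining of two subtrees, with larger numbers of parents treated by analogy. We know of no other proof for general in-trees. The two-level case has been rederived by \citet{Wang2022} and by \citet[Appendix B.2]{BP2024}, whose simplified proof also uses block inversion. \citet{Baillie2025} extended the two-level equivalence to noisy and non-nested data, using more general recursive equations. For chains, \citet{Ma2020} obtained related recursions, with trend, scale and variance parameters integrated out, by adding the new input to every design and factorizing the predictive density.

We prove the theorem by studying the \textit{error} of the recursive predictor. Subtracting the mean recursion from the model equation shows that this error is a weighted sum of one kriging error per node. Nestedness makes these errors independent of all the data, which identifies the posterior mean. The in-tree condition makes the branches at each node independent, which identifies the variance. The proof needs no block inverse or density calculation, and treats any number of parents at once. Since the in-tree condition enters only in the last step, we also obtain the exact predictive distribution on any rooted DAG, again for fixed parameters and nested, noise-free data. \citet{Ji2021} list such an extension as future work.

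The ingredients are not new. Differencing nested data to isolate a discrepancy goes back to \citet{KO2000}, who used it to factorize the likelihood; see also \citet{Forrester2007}. Closest in spirit are \citet{Xing2021} and \citet{EG2023}. For chains with unit dependency parameters, they condition each discrepancy separately and add the resulting posteriors. \citet{Colombo2026} also work with the independent components of the two-level model, in order to approximate its likelihood. The path sums in our extension are those of \citet{Wright1934}. Our contribution is to combine differencing with the independence of kriging errors into a complete, elementary proof for the graphical model.

Section~\ref{sec:background} recalls the one Gaussian fact we need and illustrates the idea on two levels. Section~\ref{sec:gmgp} states the theorem and its extension, and Section~\ref{sec:concl} concludes. Full proofs follow the references.

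\section{Background \& Motivation}
\label{sec:background}

\subsection{Gaussian process prediction}

Let a scalar $Y$ and a vector $\bs{w}$ be jointly Gaussian, with $\bs{c}=\Cov(\bs{w},Y)$ and with $\bs{C}=\Var(\bs{w})$ invertible. Define the \textit{kriging predictor} $\hat Y=\E Y+\bs{c}^\top\bs{C}^{-1}(\bs{w}-\E\bs{w})$. Then $\Cov(\bs{w},Y-\hat Y)=\bs{c}-\bs{C}\bs{C}^{-1}\bs{c}=\bs{0}$. Since uncorrelated, jointly Gaussian variables are independent, the \textit{kriging error} satisfies
\begin{equation}
\label{eq:krig}
Y-\hat Y\sim\mathcal{N}\big(0,\ \Var(Y)-\bs{c}^\top\bs{C}^{-1}\bs{c}\big),\qquad\text{independently of }\bs{w}.
\end{equation}
Conditioning on $\bs{w}$ fixes $\hat Y$ and leaves the law of the error unchanged. Thus $[Y\,|\,\bs{w}]$ is normal, with mean $\hat Y$ and the variance in \eqref{eq:krig}.

\subsection{The Kennedy--O'Hagan model}

Consider two simulators $Z_1=\delta_1$ and $Z_2=\rho Z_1+\delta_2$, where $\delta_1$ and $\delta_2$ are independent GPs. Suppose they are observed without noise on designs $\D_1\supseteq\D_2$. On $\D_2$ we can form the difference $Z_2-\rho Z_1$, so the data amount to observing $\delta_1$ on $\D_1$ and $\delta_2$ on $\D_2$. Now predict each $\delta_t(\x)$ from its own observations, with kriging error $\varepsilon_t$. The resulting prediction of $Z_2(\x)$ has error $\rho\varepsilon_1+\varepsilon_2$. This error is centered and independent of all the data, so the prediction is the posterior mean. We will see that the same reasoning applies to a whole graph at once.

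\section{Recursive prediction for the GMGP model}
\label{sec:gmgp}

\subsection{GMGP: model specification}

Let $\mathcal{G}=(V,E)$ be a DAG on $V=\{1,\dots,T\}$ which is \textit{rooted}, meaning that every node has a directed path to the highest-fidelity node $T$. It is an \textit{in-tree} if each of these paths is unique. Write $\Pa(t)$ for the set of parents of $t$. The GMGP models the output of simulator $t$ at input $\x\in\Omega$ as
\begin{equation}
\label{eq:model}
Z_t(\x)=\sum_{u\in\Pa(t)}\rho_u(\x)Z_u(\x)+\delta_t(\x),\qquad
\delta_t\sim\mathcal{GP}\big(\bs{h}_t(\x)^\top\bs{\beta}_t,\ \sigma_t^2r_t(\x,\x')\big),
\end{equation}
where the processes $\delta_1,\dots,\delta_T$ are mutually independent. Empty sums are zero, so $Z_t=\delta_t$ at a source node. The basis functions $\bs{h}_t$, the correlation functions $r_t$ and the parameters $\Theta=\{\bs{\beta}_t,\sigma_t^2,\rho_t(\cdot)\}_{t\in V}$ are fixed throughout. The dependency functions $\rho_t$ are arbitrary real functions of $\x$.

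Simulator $t$ is run on a finite design $\D_t$, giving the noise-free output vector $\z_t=Z_t(\D_t)$. Let $\z=(\z_1,\dots,\z_T)$. By \eqref{eq:krig}, the predictive distribution $[Z_T(\x)\,|\,\z]$ is normal, with mean and variance
\begin{equation}
\label{eq:full}
\begin{split}
\mu_{Z_T}(\x)&=\E Z_T(\x)+\bs{v}(\x)^\top\bs{V}^{-1}(\z-\E\z),\\
\sigma^2_{Z_T}(\x)&=\Var(Z_T(\x))-\bs{v}(\x)^\top\bs{V}^{-1}\bs{v}(\x).
\end{split}
\end{equation}
Here, $\bs{V}=\Var(\z)$ and $\bs{v}(\x)=\Cov(\z,Z_T(\x))$. This is Equation (6) of \citet{Ji2021}.

We write $\bs{R}_t=r_t(\D_t,\D_t)$ and $\bs{r}_t(\x)=r_t(\D_t,\x)$ for the correlation matrix and vector of $\delta_t$. As the formulas in that paper require, we take $\sigma_t^2>0$ and $\bs{R}_t$ invertible. For nested designs, the invertibility of $\bs{V}$ follows from this (see the end of Section~\ref{sec:proof1}).

\subsection{r-GMGP: recursive formulation and equivalence}

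The designs are \textit{nested} if $\D_t\subseteq\D_u$ whenever $u\in\Pa(t)$. In this case $\z_u$ has a subvector $\z_u(\D_t)$ of outputs on $\D_t$, and we can form the \textit{differenced data}
\begin{equation}
\label{eq:diff}
\bs{d}_t=\z_t-\sum_{u\in\Pa(t)}\rho_u(\D_t)\odot\z_u(\D_t),
\end{equation}
where $\odot$ is the entrywise product. Treating $\bs{d}_t$ as observations of $\delta_t$ gives the kriging predictor and variance
\begin{equation}
\label{eq:local}
\begin{split}
\hat\delta_t(\x)&=\bs{h}_t(\x)^\top\bs{\beta}_t+\bs{r}_t(\x)^\top\bs{R}_t^{-1}\big[\bs{d}_t-\bs{h}_t(\D_t)^\top\bs{\beta}_t\big],\\
\tau_t^2(\x)&=\sigma_t^2\big[1-\bs{r}_t(\x)^\top\bs{R}_t^{-1}\bs{r}_t(\x)\big].
\end{split}
\end{equation}

The r-GMGP visits parents before children. At node $t$, it replaces each $Z_u$ in \eqref{eq:model} by a process $Z_u^*$ which follows the posterior already found at $u$. These processes are independent of each other and of $\delta_t$. It then conditions on $\z_t$. Since $Z_u^*$ interpolates its data, it is deterministic on $\D_t\subseteq\D_u$. Observing $\z_t$ is therefore the same as observing $\delta_t(\D_t)=\bs{d}_t$, which updates $\delta_t$ and leaves each $Z_u^*$ unchanged. Adding means and variances gives the r-GMGP posterior mean and variance:
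\begin{equation}
\label{eq:rec}
m_t(\x)=\sum_{u\in\Pa(t)}\rho_u(\x)m_u(\x)+\hat\delta_t(\x),\qquad
s_t^2(\x)=\sum_{u\in\Pa(t)}\rho_u^2(\x)s_u^2(\x)+\tau_t^2(\x).
\end{equation}
This is Equation (8) of \citet{Ji2021}. We can now state their theorem.

\begin{prop}[\citealp{Ji2021}, Proposition 2]
\label{prop:main}
Let $\mathcal{G}$ be an in-tree, let the designs be nested and the outputs noise-free, and fix the parameters $\Theta$. Then, for every $\x\in\Omega$, the GMGP equations \eqref{eq:full} and the r-GMGP equations \eqref{eq:rec} agree:
\[
\mu_{Z_T}(\x)=m_T(\x),\qquad \sigma^2_{Z_T}(\x)=s_T^2(\x).
\]
\end{prop}

\noindent The proof is in Section~\ref{sec:proof1}. It rests on the fact that $Z_t$ and $m_t$ solve the same linear recursion, driven by $\delta_t$ and $\hat\delta_t$ respectively. Their difference then solves it too, driven by the kriging errors $\delta_t-\hat\delta_t$.

\subsection{Extension beyond in-trees}

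In a general DAG, a node may reach the root along several paths. Let $\mathcal{P}_t$ be the set of directed paths from $t$ to $T$. For $p\in\mathcal{P}_t$, let $w_p(\x)$ be the product of $\rho_u(\x)$ over the nodes $u\neq T$ on $p$. The set $\mathcal{P}_T$ contains only the trivial path, which has weight 1.

\begin{prop}
\label{prop:dag}
Let $\mathcal{G}$ be any rooted DAG, let the designs be nested and the outputs noise-free, and fix the parameters $\Theta$. Define $m_t$ and $s_t^2$ by \eqref{eq:rec}. Then, for every $\x\in\Omega$, we have $\mu_{Z_T}(\x)=m_T(\x)$ and
\begin{equation}
\label{eq:paths}
\sigma^2_{Z_T}(\x)=\sum_{t\in V}\Big(\sum_{p\in\mathcal{P}_t}w_p(\x)\Big)^2\tau_t^2(\x),\qquad
s_T^2(\x)=\sum_{t\in V}\Big(\sum_{p\in\mathcal{P}_t}w_p^2(\x)\Big)\tau_t^2(\x).
\end{equation}
If, in addition, $\rho_t(\x)>0$ for all $t\neq T$ and $\tau_t^2(\x)>0$ for all $t$, then $s_T^2(\x)\leq\sigma^2_{Z_T}(\x)$, with equality if and only if $\mathcal{G}$ is an in-tree.
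\end{prop}

\noindent The proof is in Section~\ref{sec:proof2}. For example, take the diamond with edges $1\to2$, $1\to3$, $2\to4$, $3\to4$ and $\rho_t\equiv1$. The exact variance is $4\tau_1^2+\tau_2^2+\tau_3^2+\tau_4^2$, whereas \eqref{eq:rec} gives $2\tau_1^2+\tau_2^2+\tau_3^2+\tau_4^2$. The recursion misses the covariance that nodes 2 and 3 inherit from node 1.

The exact variance can be computed without listing paths. Splitting each path at its first edge shows that $W_t=\sum_{p\in\mathcal{P}_t}w_p$ satisfies $W_T=1$ and $W_t=\rho_t\sum_{c:(t,c)\in E}W_c$ for $t\neq T$. Given the local variances $\tau_t^2(\x)$, this takes $\mathcal{O}(|V|+|E|)$ operations per input.

\section{Conclusion}
\label{sec:concl}

We gave a short proof that, for fixed parameters and nested, noise-free data, the GMGP and r-GMGP predictions coincide on in-trees. The proof separates the roles of the hypotheses. The conditions on the data make the recursive mean exact, and the in-tree condition serves only to remove covariances between parents. Restoring these covariances gives the exact variance on any rooted DAG. Our results do not cover noisy or non-nested data, correlated source nodes, parameter uncertainty, or the nonlinear model of \citet{Ji2021}.

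\appendix
\section*{Supplementary Material}

\section{Proof of Proposition \ref{prop:main}}
\label{sec:proof1}

Fix $\x\in\Omega$, and evaluate $\rho_t$, $m_t$, $s_t^2$ and $\tau_t^2$ at $\x$ throughout.

\medskip
\noindent\textit{Step 1: the kriging errors are independent of the data.} Evaluating \eqref{eq:model} on $\D_t$ and comparing with \eqref{eq:diff} gives $\bs{d}_t=\delta_t(\D_t)$. By \eqref{eq:krig} and \eqref{eq:local}, the error $\varepsilon_t=\delta_t(\x)-\hat\delta_t(\x)$ is then $\mathcal{N}(0,\tau_t^2)$ and independent of $\bs{d}_t$. Each pair $(\varepsilon_t,\bs{d}_t)$ is a function of the process $\delta_t$ alone, so $\varepsilon_1,\dots,\varepsilon_T,\bs{d}_1,\dots,\bs{d}_T$ are mutually independent. Solving \eqref{eq:diff} for $\z_t$, parents before children, writes $\z$ as a linear function of $(\bs{d}_1,\dots,\bs{d}_T)$. Hence $(\varepsilon_1,\dots,\varepsilon_T)$ is independent of $\z$.

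\medskip
\noindent\textit{Step 2: the mean.} Let $e_t=Z_t(\x)-m_t$. Subtracting the first equation of \eqref{eq:rec} from \eqref{eq:model} gives
\begin{equation}
\label{eq:err}
e_t=\sum_{u\in\Pa(t)}\rho_ue_u+\varepsilon_t.
\end{equation}
Thus $e_t$ is a linear combination of $\varepsilon_t$ and the errors $\varepsilon_j$ at the ancestors $j$ of $t$. In particular, $e_T$ is centered, normal and independent of $\z$. Since $Z_T(\x)=m_T+e_T$ and $m_T$ is a function of $\z$, we obtain
\begin{equation}
\label{eq:post}
[Z_T(\x)\,|\,\z]\sim\mathcal{N}\big(m_T,\Var(e_T)\big).
\end{equation}

\medskip
\noindent\textit{Step 3: the variance.} In an in-tree, no $\varepsilon_j$ occurs in the errors of two different parents of $t$, since $j$ would then have two paths to $t$ and hence two paths to $T$. By acyclicity, $\varepsilon_t$ occurs in none of them. The terms on the right of \eqref{eq:err} are therefore independent, and
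\[
\Var(e_t)=\sum_{u\in\Pa(t)}\rho_u^2\,\Var(e_u)+\tau_t^2 .
\]
This is the recursion that defines $s_t^2$, so $\Var(e_T)=s_T^2$. By \eqref{eq:post}, $\mu_{Z_T}(\x)=m_T$ and $\sigma^2_{Z_T}(\x)=s_T^2$. \hfill$\square$

\medskip
\noindent\textit{Remark.} The equality of means holds for every data vector, and not only almost surely. Indeed, $\z$ is an invertible linear image of $(\bs{d}_1,\dots,\bs{d}_T)$, whose blocks are independent with nonsingular covariances $\sigma_t^2\bs{R}_t$. So $\bs{V}$ is invertible and $\z$ has full support. The two means are affine in $\z$, and thus agree everywhere.

\section{Proof of Proposition \ref{prop:dag}}
\label{sec:proof2}

Steps 1 and 2 did not use the in-tree condition. Hence \eqref{eq:err} and \eqref{eq:post} hold on any rooted DAG, and $\mu_{Z_T}(\x)=m_T$. Repeated substitution in \eqref{eq:err} produces one term for each path ending at $T$:
\[
e_T=\sum_{t\in V}\Big(\sum_{p\in\mathcal{P}_t}w_p\Big)\varepsilon_t .
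\]
The $\varepsilon_t$ are independent with variances $\tau_t^2$, which gives the first formula in \eqref{eq:paths}. The recursion for $s_t^2$ has the form \eqref{eq:err}, with $\rho_u^2$ in place of $\rho_u$ and $\tau_t^2$ in place of $\varepsilon_t$. The same substitution therefore gives the second formula. Subtracting the two, we find
\[
\sigma^2_{Z_T}(\x)-s_T^2=\sum_{t\in V}\tau_t^2\sum_{\substack{p,q\in\mathcal{P}_t\\ p\neq q}}w_pw_q ,
\]
where the inner sum is over ordered pairs. Under the positivity assumptions, every product $\tau_t^2w_pw_q$ is positive. The difference is thus nonnegative, and it vanishes exactly when each $\mathcal{P}_t$ contains a single path, that is, when $\mathcal{G}$ is an in-tree. \hfill$\square$

\end{document}
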